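\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tl}{\tilde\ell}

\title{Strong Convergence of I.I.D. Random Matrices up to Similarity}
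\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take \(d\) independent \(n\times n\) matrices, each with i.i.d.\ entries drawn
from a fixed centered law of variance one and scaled by \(n^{-1/2}\). Their
almost-sure strong convergence to a free circular family requires finite
fourth moments. We ask whether a common change of basis, which may depend on
the matrices, can remove this requirement. For \(d=1\), finite variance alone
makes the matrix similar to one that converges strongly in probability to a
circular element. For \(d\geq2\), a similarity giving the strong circular
limit exists, almost surely or in probability, if and only if every entry law
has finite moments of all orders \(p<4\). Under that condition, its condition
number can be kept within any diverging factor of the trivial lower bound.
Necessity comes from a rigidity theorem: for \(d\geq2\), every similarity
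giving the strong circular limit has condition number \(n^{o(1)}\) in
probability. No density or symmetry is assumed.
\end{abstract}

\section{Introduction}

Let \(X_n=(X_{1,n},\ldots,X_{d,n})\) be a tuple of independent matrices with
centered i.i.d.\ entries of variance \(n^{-1}\), and let
\(c=(c_1,\ldots,c_d)\) be a free circular family. Xiang and Zhang~\cite{xz}
showed that finite fourth moments imply
\[
 \|Q(X_n,X_n^*)\|\longrightarrow\|Q(c,c^*)\|
\]
almost surely for every \(*\)-polynomial \(Q\). Their theorem extends the
Gaussian result of Haagerup and Thorbj{\o}rnsen~\cite{ht} and rests on work of
Anderson~\cite{anderson} and of Brailovskaya and van Handel~\cite{brvh}. As
they point out, its hypothesis cannot be weakened. Already the limit
\(\|X_{1,n}\|\to2\) needs a fourth moment if it is to hold almost
surely~\cite{bsy}, and a tail of order \(o(x^{-4})\) if it is to hold in
probability~\cite{silverstein}.

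This obstruction depends on the inner product. Eigenvalues, which do not,
tolerate much heavier tails. For one matrix, finite variance gives the circular
law~\cite{tv} and, by a theorem of Bordenave, Chafa\"i, and
Garc\'ia-Zelada~\cite{bcg}, convergence of the spectral radius in probability.
For polynomials in several matrices, Han~\cite{han} obtained the limiting
eigenvalue distribution under bounded densities and \(2+\epsilon\) moments.
It is therefore natural to ask whether the fourth moment is an artifact of the
standard basis. That is, are there invertible matrices \(S_n\), depending on
\(X_n\), for which
\[
 (S_n^{-1}X_{1,n}S_n,\ldots,S_n^{-1}X_{d,n}S_n)
\]
converges strongly to \(c\)?

We answer this question for all laws of finite variance. For one matrix the
answer is always yes, with convergence in probability. For two or more
matrices it is yes exactly when all moments of order less than four are finite.
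Thus a tail \(x^{-4}\log x\), which makes the norms diverge, can be repaired
for the whole tuple. With a tail \(x^{-3.99}\), each matrix can be repaired
separately, but no basis works for two of them.

The closest earlier work that we know is that of Rebrova and
Vershynin~\cite{rv}, who asked whether a large norm can be repaired locally.
They proved that, under finite variance, erasing a small submatrix makes the
norm bounded. Erasing entries changes the operator, whereas a similarity
preserves the spectrum of every polynomial without adjoints. For a single
fixed operator, Rota's construction~\cite{rota} gives similarities that bring
the norm arbitrarily close to the spectral radius, but it does not prescribe a
\(*\)-distribution. We are not aware of earlier work on strong convergence up
to similarity.

The one-matrix statement is a short consequence of \cite{tv,bcg} and the
triangular model of the circular element used by Dykema and Haagerup~\cite{dh}.
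For several matrices, the similarity is a small power of a Rota-type series
built from the rows that contain large entries. As is customary in similarity
problems~\cite{pisier}, we control this power by complex interpolation. It
almost commutes with the truncated matrices and shrinks the large entries.

Most of the work goes into necessity, where all of \(GL_n(\C)\) has to be
excluded. We prove a Harnack inequality for the positive matrix
\(A=S_nS_n^*\). For two matrices, the column of all words of length \(m\) has
a left inverse that ignores the large entries and is bounded uniformly in
\(m\). This is in the spirit of Tikhomirov's theorem~\cite{tikhomirov} that the
least singular value of a tall matrix needs only two moments. The left inverse
turns bounds on the conjugated tuple into an inequality \(A\leq\Psi(A)\), for a
positive map \(\Psi\) with a smoothing property. A De Giorgi iteration and a
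mixing estimate then show that all eigenvalues of \(A\) agree up to a factor
\(n^{o(1)}\), so that \(S_n\) cannot hide an entry of polynomial size. The
smoothing comes from a spectral gap. We obtain it through Cheeger's inequality,
as in Hastings's work on quantum expanders~\cite{hastings}, and a count of
almost commuting idempotents modeled on Voiculescu's free entropy
arguments~\cite{voiculescu}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} states the
results. The quoted random matrix and expansion estimates are collected in
Section~\ref{sec:inputs}. Section~\ref{sec:one} treats one matrix, and
Section~\ref{sec:construction} constructs the similarity for tuples.
Section~\ref{sec:rigidity} proves the Harnack inequality under deterministic
hypotheses, which Section~\ref{sec:verify} verifies under finite variance.
Section~\ref{sec:discussion} describes what remains open.

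\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and words}

We write \(\tr\) for the normalized trace, \(\|\cdot\|\) for the operator norm,
and
\[
 \|A\|_{\HS}^2=\Tr A^*A,\qquad \|A\|_2^2=\tr A^*A,\qquad
 \cond(S)=\|S\|\,\|S^{-1}\|.
\]
Projections are orthogonal; idempotents need not be. A \emph{word} is a
monomial without adjoints, and a \emph{\(*\)-word} may contain adjoints. Both
may be empty, and \(|w|\) denotes length. For a pair \(Y=(Y_1,Y_2)\), put
\[
 \Phi_Y(A)=\frac12\sum_{\kappa=1}^2Y_\kappa^*AY_\kappa,
 \qquad
 h_m(Y)=\Phi_Y^m(1)=2^{-m}\sum_{|w|=m}w(Y)^*w(Y),
\]
where the sum runs over words. With \(Y^*=(Y_1^*,Y_2^*)\), we have
\(\tr\Phi_Y^m(A)=\tr(h_m(Y^*)A)\).

\subsection{Circular elements and the Fock model}

Circular families have variance one unless stated otherwise, and their trace
\(\tau\) is faithful; see~\cite{ns} for background. Let \(\mathcal F\) be the
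full Fock space over \(\C^4\), with vacuum \(\Omega\), vacuum projection
\(p_\Omega\), and left creation operators \(\ell_1,\ell_2,\tl_1,\tl_2\). Then
\(c_\kappa=\ell_\kappa+\tl_\kappa^*\) is a free circular pair, \(\tau\) is the
vacuum state, and \(\Omega\) is cyclic. Since \(\tl_\kappa^*\ell_{\kappa'}=0\),
every word satisfies
\begin{equation}\label{eq:wick}
 w(c)=\sum_{w=uv}u(\ell)\,v(\tl^*).
\end{equation}
In particular \(w(c)\Omega=w(\ell)\Omega\) and
\(\tau(u(c)^*u'(c))=\delta_{uu'}\).

Expanding \(w(c)^*w(\ell)\Omega\) gives one basis tensor \(f_v\) of degree
\(2|v|\) for each suffix \(v\) of \(w\), and distinct words \(v\) give distinct
tensors. Hence \(h_m(c)\Omega=\sum_{|v|\leq m}2^{-|v|}f_v\). Bo\.zejko's
inequality \cite[Theorem~5.3.4]{bs} says that \(\|a\|\leq(r+1)\|a\Omega\|\)
when \(a\) is a \(*\)-polynomial in \(c\) and \(a\Omega\) is homogeneous of
degree \(r\). Thus
\begin{equation}\label{eq:hm}
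 \|h_m(c)-h_{m-1}(c)\|\leq(2m+1)2^{-m/2},
 \qquad \sup_m\|h_m(c)\|<\infty.
\end{equation}
The same holds for \(c^*\), which is also a free circular pair.

If \(\tau(a)=0\) and \(a\) is \(*\)-free from a projection \(e\), then
\begin{equation}\label{eq:compression}
 \|eae\|\leq2\|a\|\,\tau(e)^{1/2}.
\end{equation}
Indeed, in the free product Hilbert space let \(P\) project onto the tensors
whose first factor comes from the algebra of \(a\). Then \((1-P)a(1-P)=0\) and
\(PeP=\tau(e)P\).

Finally, let \(\Delta(a)=\exp\tau(\log|a|)\) be the Fuglede--Kadison
determinant. For a triangular matrix over a tracial von Neumann algebra, it is
the geometric mean of the determinants of the diagonal entries~\cite{brown}.
The Brown measure of \(c_1\) is uniform on the unit disc~\cite{hl}, so
\(\log\Delta(c_1-z)\geq-1/2\) for all \(z\in\C\). Triangularizing a matrix
\(\Lambda\) therefore gives
\begin{equation}\label{eq:fk}
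 \log\Delta(c_1\otimes1-1\otimes\Lambda)\geq-\tfrac12
 \qquad(r\geq1,\ \Lambda\in M_r(\C)).
\end{equation}

\subsection{Truncation by resampling}\label{sec:resample}

Let \(\xi\) be centered with variance one, and let \(K\) satisfy
\(\PP(|\xi|\leq K)\geq1/2\). Call \(\xi\) \emph{heavy} if \(|\xi|>K\). Let
\(\xi'\) be independent of \(\xi\), with the law of \(\xi\) conditioned on
\(|\xi|\leq K\). Define \(\zeta=\xi'\) if \(\xi\) is heavy, and \(\zeta=\xi\)
otherwise. Then \(\zeta\) has the law of \(\xi'\), it is independent of
\(\xi\one_{\{|\xi|>K\}}\), and
\begin{equation}\label{eq:resample}
 \xi=\zeta+\xi\one_{\{|\xi|>K\}}-\xi'\one_{\{|\xi|>K\}}.
\end{equation}
The last two terms tend to zero in \(L^2\) as \(K\to\infty\). For an array, we
resample each entry independently.

\section{Model and main result}\label{sec:model}

\begin{definition}[The finite-variance model]\label{def:model}
For each color \(1\leq\kappa\leq d\), let \(\xi^{(\kappa)}\) be a complex random
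variable with \(\E\xi^{(\kappa)}=0\) and \(\E|\xi^{(\kappa)}|^2=1\). Take
jointly independent variables \(\xi^{(\kappa)}_{ij}\), \(i,j\geq1\), with these
laws, and set
\[
 X_{\kappa,n}=n^{-1/2}\bigl(\xi^{(\kappa)}_{ij}\bigr)_{i,j\leq n}.
\]
\end{definition}

A tuple \(Z_n\) converges \emph{strongly} to \(c\) if the normalized trace and
the norm of \(Q(Z_n,Z_n^*)\) converge to those of \(Q(c,c^*)\) for every
\(*\)-polynomial \(Q\).

\begin{definition}[Regularizing sequence]
Random matrices \(S_n\in GL_n(\C)\), possibly defined on an extension of the
probability space, are \emph{regularizing} almost surely, or in probability, if
\((S_n^{-1}X_{\kappa,n}S_n)_{\kappa\leq d}\) converges strongly to \(c\) in that
sense. They may depend on the arrays in any way.
\end{definition}

\begin{theorem}[Moment threshold up to similarity]\label{thm:main}
Consider the model of Definition~\ref{def:model}.
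\begin{enumerate}
\item[(1)] If \(d=1\), there is a sequence that is regularizing in probability.
\item[(2)] If \(d\geq2\), the following are equivalent:
\begin{enumerate}
\item[(a)] some sequence is regularizing almost surely;
\item[(b)] some sequence is regularizing in probability;
\item[(c)] \(\E|\xi^{(\kappa)}|^p<\infty\) for every \(\kappa\) and every
\(0<p<4\).
\end{enumerate}
\end{enumerate}
\end{theorem}

Part~(2) follows from two statements about condition numbers. Put
\(M_n=\max(1,\|X_{1,n}\|,\ldots,\|X_{d,n}\|)\). Since \(\|c_\kappa\|=2\), every
regularizing sequence has \(\cond(S_n)\geq M_n/(2+o(1))\).

\begin{theorem}[Construction]\label{thm:construction}
Let \(d\geq1\), assume condition~(c), and let \(\omega_n\to\infty\) be
deterministic. There is an almost surely regularizing sequence such that,
almost surely, \(\cond(S_n)\leq\omega_nM_n\) for all large \(n\).
\end{theorem}

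\begin{theorem}[Rigidity]\label{thm:rigidity}
Let \(d\geq2\) in Definition~\ref{def:model}, with no further moment assumption.
Let \(S_n\) be any random invertible matrices, and put
\(Z_n=(S_n^{-1}X_{\kappa,n}S_n)_{\kappa=1,2}\). Suppose that there are constants
\(B_m\geq1\) with \(\log B_m=o(m)\) such that, for each fixed \(m\),
\begin{equation}\label{eq:growth}
 \max\bigl(\|h_m(Z_n)\|,\|h_m(Z_n^*)\|\bigr)\leq B_m
\end{equation}
with probability tending to one. Then
\[
 \frac{\log\cond(S_n)}{\log n}\longrightarrow0\qquad\text{in probability}.
\]
By \eqref{eq:hm}, this applies to every regularizing sequence.
\end{theorem}

\begin{corollary}[Power tails]\label{cor:tails}
Let \(d\geq2\), and suppose that all colors have the law of \(\xi\). Let
\(C>0\).
\begin{enumerate}
\item[(1)] If \(\PP(|\xi|>x)\sim Cx^{-\alpha}\) with \(2<\alpha<4\), then each
color has a sequence that is regularizing in probability, but no two colors
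have a common one.
\item[(2)] If \(\PP(|\xi|>x)\sim Cx^{-4}\log x\), then
\(\|X_{\kappa,n}\|\to\infty\) in probability, but the tuple has an almost surely
regularizing sequence.
\end{enumerate}
\end{corollary}

\subsection{Scope of the assumptions}

Arbitrary positive variances reduce to Definition~\ref{def:model} by scaling.
Real, discrete, and asymmetric laws are included. The coupling of different
sizes through one array is the one in~\cite{xz}, and it is used only in
Theorem~\ref{thm:construction}. The bound \(n^{o(1)}\) in
Theorem~\ref{thm:rigidity} cannot be improved even for Gaussian entries; see
Remark~\ref{rem:sharp}.

\section{Norm, concentration, and expansion inputs}\label{sec:inputs}

\begin{theorem}[Xiang--Zhang \cite{xz}]\label{thm:xz}
Independent i.i.d.\ matrices formed as in Definition~\ref{def:model} from
centered laws with finite fourth moments, and with arbitrary variances,
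converge strongly almost surely to a free circular family with the same
variances. Polynomials with fixed matrix coefficients are allowed.
\end{theorem}

\begin{theorem}[Rebrova--Vershynin {\cite[Theorem~1.1]{rv}}]\label{thm:rv}
Let \(W\) be an \(n\times n\) matrix with i.i.d.\ real centered entries of
variance \(v^2\), and let \(0<\epsilon\leq1/6\). With probability at least
\(1-7e^{-\epsilon n/12}\), replacing some \(\epsilon n\times\epsilon n\)
submatrix by zero leaves a matrix of norm at most
\(Cv\sqrt n\,\epsilon^{-1/2}\log(1/\epsilon)\), where \(C\) is universal.
\end{theorem}

\begin{theorem}[Bandeira--van Handel {\cite[Corollary~3.12 and Remark~3.13]{bvh}}]
\label{thm:bvh}
Let \(W\) be an \(n\times n\) matrix with independent centered entries such that
\(\E|W_{ij}|^2\leq v^2\) and \(|W_{ij}|\leq K\). For a universal \(C\) and all
\(t\geq0\),
\[
 \PP\bigl(\|W\|>Cv\sqrt n+t\bigr)\leq Cn\exp\bigl(-t^2/(CK^2)\bigr).
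\]
\end{theorem}

This form follows from the real symmetric one by taking real and imaginary
parts and a self-adjoint dilation. We also use two classical inequalities.
Talagrand's inequality~\cite{talagrand} states that a convex \(1\)-Lipschitz
function of independent variables bounded by \(K\) deviates from its median by
more than \(t\) with probability at most \(4\exp(-t^2/(CK^2))\). Cheeger's
inequality~\cite{sj} concerns symmetric weights \(a_{ij}\geq0\) on
\(\{1,\ldots,n\}\) with row sums at most \(D\). If
\(\sum_{i\in I,j\notin I}a_{ij}\geq\gamma|I|\) whenever \(|I|\leq n/2\), then
every \(\beta\in\mathbb R^n\) with mean \(\bar\beta\) satisfies
\begin{equation}\label{eq:cheeger}
 \sum_{i<j}a_{ij}(\beta_i-\beta_j)^2
 \geq\frac{\gamma^2}{2D}\sum_i(\beta_i-\bar\beta)^2.
\end{equation}

\section{The one-color case}\label{sec:one}

\begin{lemma}[Prescribed eigenvalues]\label{lem:one}
Let \(A_n\) be deterministic \(n\times n\) matrices, with \(n\) in an infinite
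set. Suppose that their eigenvalue distributions converge to the uniform law on
the unit disc and that their spectral radii tend to one. Then
\(S_n^{-1}A_nS_n\) converges strongly to \(c_1\) for some invertible \(S_n\).
\end{lemma}

\begin{proof}
Complex Ginibre matrices \(G_n\) satisfy the same hypotheses almost surely. We
first match the two spectra. Move all eigenvalues radially into the closed
disc, which displaces them by \(o(1)\). Partition the disc into finitely many
cells of positive area, null boundary, and diameter at most \(\delta\). For a
nonempty collection \(I\) of eigenvalues of \(A_n\), let \(U\) be the union of
the cells that meet \(I\), and let \(U'\) be the union of the cells whose
closures meet \(\overline U\). By connectedness, \(U'\) is the whole disc or
contains a cell outside \(U\). In either case it contains at least \(|I|\)
eigenvalues of \(G_n\) for large \(n\), uniformly in \(I\). Hall's theorem gives
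a matching with displacement at most \(2\delta+o(1)\). An optimal matching thus
has maximal displacement \(o(1)\).

Let \(D_n\) be the diagonal matrix of the eigenvalues of \(A_n\), with equal
eigenvalues adjacent. Let \(D_n'\) list the matched eigenvalues of \(G_n\). This
ordering depends on \(G_n\) only through its spectrum. In the corresponding
Schur form \(D_n'+T_n\), the entries of \(T_n\) above the diagonal are
independent complex Gaussians of variance \(1/n\) \cite[Chapter~6]{hkpv}.

Delete from \(T_n\) the diagonal blocks that belong to repeated eigenvalues of
\(D_n\), and call the result \(T_n'\). These blocks have maximal size \(o(n)\),
because the limiting law has no atoms. Gaussian concentration and a union bound
give \(\|T_n-T_n'\|\to0\) almost surely. By Theorem~\ref{thm:xz}, we can fix a
realization for which \(D_n+T_n'\) converges strongly to \(c_1\).

The matrix \(D_n+T_n'\) is block triangular with distinct scalar diagonal
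blocks, so it is similar to \(D_n\). Conjugating a triangular form of \(A_n\) by
diagonal matrices shows that \(D_n\) lies in the closure of the similarity orbit
of \(A_n\). Hence so does \(D_n+T_n'\). Choose a point of the orbit within
distance \(1/n\) of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Enumerate the \(*\)-polynomials \(Q_j\) with Gaussian rational coefficients, and
put
\[
 \mathfrak d(Z)=\sum_j2^{-j}\min\Bigl(1,\
 |\tr Q_j(Z)-\tau(Q_j(c_1))|+\bigl|\|Q_j(Z)\|-\|Q_j(c_1)\|\bigr|\Bigr).
\]
Strong convergence is equivalent to \(\mathfrak d\to0\). Under finite variance,
the eigenvalue distribution of \(X_{1,n}\) converges to the uniform law on the
disc~\cite{tv}, and its spectral radius tends to one in probability
\cite[Theorem~1.1]{bcg}. Applying Lemma~\ref{lem:one} along almost surely
convergent subsequences gives \(\inf_S\mathfrak d(S^{-1}X_{1,n}S)\to0\) in
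probability. The infimum can be taken over a countable dense subset of
\(GL_n(\C)\), so a measurable \(S_n\) attains it up to \(1/n\).
\end{proof}

\section{Construction of the similarity}\label{sec:construction}

Throughout this section, \(\lambda=1/(72d)\), and sums over \(w\) run over all
\(*\)-words in \(d\) variables.

\begin{lemma}[An almost commuting weight]\label{lem:weight}
Let \(\|Y_\kappa\|\leq3\) for \(\kappa\leq d\), let \(E,F\) be projections, and
set
\[
 \Sigma=\sum_w\lambda^{|w|}w(Y)Ew(Y)^*.
\]
Suppose that \(\|F\Sigma F\|\leq1/T\) for some \(T\geq1\). For
\(0<\epsilon\leq1/2\), the matrix \(S=(1+T\Sigma)^\epsilon\) satisfies
\[
 \|S^{-1}Y_\kappa S-Y_\kappa\|\leq4\epsilon\lambda^{-1/2},\quad
 \|S^{-1}E\|\leq T^{-\epsilon},\quad
 \|FS\|\leq2,\quad
 \cond(S)\leq(3T)^\epsilon.
\]
\end{lemma}

\begin{proof}
Put \(G=1+T\Sigma\). We have \(\|\Sigma\|\leq\sum_r(18d\lambda)^r\leq2\), which
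gives the last bound. For \(y\in\{Y_\kappa,Y_\kappa^*\}\), the definition gives
\(y\Sigma y^*\leq\lambda^{-1}\Sigma\), and hence \(yGy^*\leq\lambda^{-1}G\). It
follows that \(f(z)=G^{-z}Y_\kappa G^z\) has norm at most \(\lambda^{-1/2}\) on
both lines \(\operatorname{Re}z=\pm1/2\). By the three lines theorem, the same
bound holds between them. The Schwarz lemma for \(f(z)-f(0)\) on \(|z|\leq1/2\)
gives the first estimate.

Since \(G\geq1+TE\), operator monotonicity gives
\(EG^{-2\epsilon}E\leq(1+T)^{-2\epsilon}E\). This is the second estimate. For a
unit vector \(x\in\ran F\), Jensen's inequality gives
\(\|Sx\|^2\leq\langle x,Gx\rangle^{2\epsilon}\leq2\), which proves the third.
\end{proof}

\begin{remark}\label{rem:sharp}
Let \(Y\) be a Ginibre tuple, and take \(E\) of rank one, \(F=0\), and \(T=n\).
Then \(\Tr\Sigma\leq2\), so \(\cond(G)\geq n/3\). For every positive sequence
\(\epsilon_n\to0\), the lemma yields a regularizing sequence with
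\(\cond(S_n)\geq(n/3)^{\epsilon_n}\) for large \(n\).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Let \(N=2^j\) be large and \(N/2<n\leq N\). Resample the \(N\times N\) corners
at level \(N^{9/20}\), and put
\(Y_{\kappa,n}=n^{-1/2}(\zeta^{(\kappa)}_{ab})_{a,b\leq n}\). By~(c), the
probability \(\pi_N\) of being heavy, maximized over colors, is at most
\(N^{-7/4}\) for large \(N\). The heavy positions are independent of \(Y_N\).
Let \(E_n\) and \(F_n\) be the coordinate projections onto the rows and the
columns, respectively, of the heavy positions of all colors in the
\(n\times n\) corner. Then
\[
 H_{\kappa,n}:=X_{\kappa,n}-Y_{\kappa,n}=E_nH_{\kappa,n}F_n.
\]

\smallskip
\noindent\emph{The resampled tuple converges strongly.}
We have \(|\E\zeta|\leq2N^{-9/10}\E|\xi|^3\), so \(\|\E Y_{\kappa,n}\|\to0\).
Let \(X_n^{(K)}\) be formed from the centered truncations at a fixed level
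\(K\). Apply Theorem~\ref{thm:bvh} with \(t=n^{12/25}\) to
\(\sqrt n(Y_{\kappa,n}-\E Y_{\kappa,n}-X_{\kappa,n}^{(K)})\), whose entries are
\(O(n^{9/20})\). The Borel--Cantelli lemma gives, almost surely,
\[
 \limsup_n\|Y_{\kappa,n}-X_{\kappa,n}^{(K)}\|
 \leq C\bigl\|\xi^{(\kappa)}\one_{\{|\xi^{(\kappa)}|>K\}}\bigr\|_{L^2}.
\]
Apply Theorem~\ref{thm:xz} to \(X_n^{(K)}\) and let \(K\to\infty\). Polynomials
are Lipschitz on bounded sets, so \(Y_n\to c\) strongly almost surely. In
particular, \(\|Y_{\kappa,n}\|\leq3\) eventually.

\smallskip
\noindent\emph{The heavy part is subpolynomial.}
Two heavy positions of one color share a row or a column of the \(N\times N\)
corner with probability at most \(2dN^3\pi_N^2=O(N^{-1/2})\). For \(\delta>0\),
some entry exceeds \(N^{1/2+\delta}\) with probability
\(O(N^{2-p(1/2+\delta)})\), and the exponent is negative for \(p\) close to four.
Both bounds are summable over dyadic \(N\). Hence
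\(\|H_{\kappa,n}\|\leq n^{o(1)}\) and \(M_n=n^{o(1)}\) almost surely.

\smallskip
\noindent\emph{Heavy rows and heavy columns are weakly connected.}
Let \(D_n\) project \(\C^N\) onto the first \(n\) coordinates, for
\(0\leq n\leq N\). For a \(*\)-word with \(w(Y_N)=y_1\cdots y_r\), set
\(f_w(n)=D_ny_1D_n\cdots y_rD_n\). On the event
\(\mathcal E_N=\{\max_\kappa\|Y_{\kappa,N}\|\leq3\}\), telescoping gives
\[
 \|f_w(n')-f_w(n)\|_{\HS}^2\leq(r+1)^29^r|n'-n|.
\]
Each interval \((0,n]\) is a union of dyadic intervals, at most one of each of
the \(j+1\) lengths. By Cauchy--Schwarz,
\[
 \sum_{a,b}\max_{n\leq N}|f_w(n)_{ab}|^2\leq(j+1)^2(r+1)^29^rN.
\]
After padding by zeros, \(w(Y_n)=(N/n)^{r/2}f_w(n)\). Since \(36d\lambda=1/2\),
the numbers
\[
 s_{ab}=\sum_w\lambda^{|w|}\max_{N/2<n\leq N}|w(Y_n)_{ab}|^2
\]
satisfy \(\sum_{a,b}s_{ab}\leq CN\log^2N\) on \(\mathcal E_N\).

For any \(a,b\), including \(a=b\), the probability that column \(a\) and row
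\(b\) of the \(N\times N\) corner both contain a heavy position is at most
\(d\pi_N+(dN\pi_N)^2=O(N^{-3/2})\). This event is independent of \(Y_N\). Let
\(\Sigma_n\) be the matrix of Lemma~\ref{lem:weight} for \((Y_n,E_n)\). Bounding
a norm by a trace, we obtain
\[
 \E\Bigl[\one_{\mathcal E_N}\max_{N/2<n\leq N}\|F_n\Sigma_nF_n\|\Bigr]
 \leq CN^{-1/2}\log^2N.
\]
By Markov's inequality and Borel--Cantelli, almost surely
\(\|F_n\Sigma_nF_n\|\leq n^{-1/4}\) for all large \(n\).

\smallskip
\noindent\emph{Choice of the exponent.}
We may assume that \(\omega_n\leq\log n\). Put \(T=n^{1/4}\), and define
\(\epsilon_n\) by \(T^{\epsilon_n}=\omega_nM_n/2\). Almost surely,
\(\epsilon_n\) is eventually positive and tends to zero. Take \(S_n\) from
Lemma~\ref{lem:weight} when its hypotheses hold, and \(S_n=1\) otherwise.
Eventually \(\cond(S_n)\leq\omega_nM_n\) and
\[
 \|S_n^{-1}X_{\kappa,n}S_n-Y_{\kappa,n}\|
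 \leq4\epsilon_n\lambda^{-1/2}+2T^{-\epsilon_n}(M_n+3)
 \leq4\epsilon_n\lambda^{-1/2}+\frac{16}{\omega_n}.
\]
The right-hand side tends to zero, so \(S_n\) is regularizing.
\end{proof}

\section{A deterministic Harnack inequality}\label{sec:rigidity}

This section concerns deterministic pairs, indexed by an infinite set of sizes
\(n\). We usually omit the index.

\begin{definition}\label{def:admissible}
A sequence \(X=(X_1,X_2)\) is \emph{admissible} if there are pairs \(Y\) and
projections \(E\) with the following properties.
\begin{enumerate}
\item[(A1)] \(Y\) converges strongly to \((c_1,c_2)\).
\item[(A2)] \(X_\kappa-Y_\kappa=E(X_\kappa-Y_\kappa)E\) and \(\tr E\to0\).
Moreover, \(\|Ew(Y)E-\tau(w(c))E\|\to0\) for every \(*\)-word \(w\).
\item[(A3)] For each \(R\geq1\) there is \(\eta>0\) such that, for large \(n\),
every idempotent \(J\) with \(\|J\|\leq R\) and rank \(k\leq n/2\) satisfies
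\(\max_\kappa\|[Y_\kappa,J]\|_{\HS}\geq\eta\sqrt k\).
\end{enumerate}
\end{definition}

No bound on \(\|X-Y\|\) is required. If \(X\) is admissible, so is \(X^*\).

\begin{proposition}[Harnack inequality]\label{prop:harnack}
Let \(X\) be admissible and \(Z=S^{-1}XS\). Suppose that, for each \(m\), the
bound \eqref{eq:growth} holds for all large \(n\), where \(B_m\geq1\) and
\(\log B_m=o(m)\). Then \(\cond(S)=n^{o(1)}\).
\end{proposition}

Below, \(\Phi=\Phi_Y\). Constants may depend on the admissible sequence, but not
on \(n\) or on the word lengths \(m\) and \(s\). The threshold for ``large
\(n\)'' may depend on these lengths.

\subsection{A left inverse that ignores the exceptional block}

The first lemma says that inputs along the vacuum cannot make all long words
small on a vector. It uses two colors in an essential way.

\begin{lemma}[Uniform lower bound]\label{lem:fock}
There is \(b>0\) with the following property. Let \(m\geq1\), and let
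\(x_w\in\mathcal F\) be indexed by the words of length at most \(m\). If
\(x_{\kappa w}-c_\kappa x_w\in\C\Omega\) for all \(\kappa\) and all \(|w|<m\),
then
\[
 2^{-m}\sum_{|w|=m}\|x_w\|^2\geq b\|x_\emptyset\|^2.
\]
In particular, \(h_m(c)\geq b\).
\end{lemma}

\begin{proof}
Let \(x=x_\emptyset\) be a unit vector, and denote the left-hand side by
\(\epsilon^2\). Choose \(\kappa\) with \(\|\tl_\kappa^*x\|^2\leq1/2\). Put
\(y=x_\kappa\) and \(j=m-1\). By \eqref{eq:wick},
\[
 2^{-j}\sum_{|w|=j}w(\ell)^*w(c)=1+V,\qquad
 V=\sum_{1\leq|v|\leq j}2^{-|v|}v(\ell)^*v(\tl^*).
\]
The adjoints of the operators \(v(\ell)^*v(\tl^*)\), \(v\neq\emptyset\), are
isometries with mutually orthogonal ranges. Hence
\(\|V\|^2\leq\sum_{s\geq1}2^s4^{-s}=1\). Also \(V=VP\), where
\(P=\tl_1\tl_1^*+\tl_2\tl_2^*\).

For \(|w|=j\), the vector \(x_{w\kappa}-w(c)y\) is a combination of tensors of
degree less than \(j\), so \(w(\ell)^*\) annihilates it. Therefore
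\[
 \|(1+V)y\|=\Bigl\|2^{-j}\sum_{|w|=j}w(\ell)^*x_{w\kappa}\Bigr\|
 \leq\sqrt2\,\epsilon.
\]
Put \(t=\|(1-P)y\|\). Since \(\|Py\|=\|P\tl_\kappa^*x\|\leq1\),
\[
 t^2\leq\|y\|^2-\|Vy\|^2\leq2\|y\|\,\|(1+V)y\|\leq2\sqrt2\,(1+t)\epsilon.
\]
On the other hand,
\(t\geq\|\ell_\kappa^*y\|=\|x+\ell_\kappa^*\tl_\kappa^*x\|\geq1-2^{-1/2}\). As
\(t^2/(1+t)\) is increasing, \(\epsilon\) is bounded below by a positive
absolute constant.
\end{proof}

Let \(\mathcal C_X=2^{-m/2}(w(X))_{|w|=m}\) be the column of words, an operator
from \(\C^n\) to \((\C^n)^{\oplus2^m}\). For \(|w|=m\), define
\begin{equation}\label{eq:Gw}
 G_w(Y,E)=\sum_{w=uv}u(Y)\,a_{|v|}\,v(Y),\qquad
 a_0=1,\quad a_s=-Eh_{m-s}(Y)\quad(1\leq s\leq m).
\end{equation}

\begin{lemma}[Left inverse]\label{lem:left}
Let \(X\) be admissible, and fix \(m\geq1\). There are matrices \(R_w\) with
\(\|R_w\|\to0\) such that the column
\(\Gamma'=2^{-m/2}(G_w(Y,E)+R_w)_{|w|=m}\) satisfies, for large \(n\),
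\[
 (\Gamma')^*\mathcal C_X=(\Gamma')^*\Gamma'\geq b/2.
\]
\end{lemma}

\begin{proof}
Let \(\Gamma=2^{-m/2}(G_w(Y,E))_{|w|=m}\). We first show that
\(\Gamma^*\Gamma\geq b-o(1)\). Write this matrix as a polynomial \(Q_m(Y,E)\).
Lemma~\ref{lem:fock}, applied to
\[
 x_w=w(c)x-\sum_{w=uv,\ v\neq\emptyset}u(c)\,p_\Omega\,h_{m-|v|}(c)\,v(c)x,
\]
gives \(Q_m(c,p_\Omega)\geq b\). Also \(Q_m(c,0)=h_m(c)\geq b\).

Represent the quotient \(\prod_nM_n(\C)/\bigoplus_nM_n(\C)\) faithfully on a
Hilbert space \(\mathcal H\), and let \(y,e\) be the classes of \(Y,E\).
By~(A1), \(c\mapsto y\) extends to a representation \(\pi\) of the unital
\(C^*\)-algebra generated by \(c\). By~(A2), \(e\pi(a)e=\tau(a)e\). Thus
\(a\Omega\otimes z\mapsto\pi(a)z\) is an isometry from
\(\mathcal F\otimes e\mathcal H\) onto a subspace that reduces \(y\) and \(e\).
On that subspace, \((y,e)\) acts as \((c\otimes1,p_\Omega\otimes1)\). On its
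complement, \(e=0\). Hence \(Q_m(y,e)\geq b\), as claimed.

For \(1\leq|v|\leq m\), define \(\Theta_v:\ran E\to(\C^n)^{\oplus2^m}\) as
follows. The component of \(\Theta_vz\) at \(w=uv\) is \(2^{-|u|/2}u(Y)z\), and
it is zero at words that do not end in \(v\). Let \(\Theta\) be the row formed
by all \(\Theta_v\). By~(A2),
\[
 Eu(Y)^*u'(Y)E=\delta_{uu'}E+o(1)
\]
in norm. This gives \(\Theta^*\Theta=1+o(1)\). It also gives
\(\Theta^*\Gamma=o(1)\), because for \(j=m-|v|\),
\[
 2^{-j}\sum_{|u|=j}Eu(Y)^*G_{uv}(Y,E)
 =Eh_j(Y)v(Y)-Eh_j(Y)v(Y)+o(1).
\]
Let \(P_\Theta=\Theta(\Theta^*\Theta)^{-1}\Theta^*\), and set
\(\Gamma'=(1-P_\Theta)\Gamma=\Gamma+o(1)\).

Finally, telescoping gives
\[
 w(X)-w(Y)=\sum_{w=uv,\ v\neq\emptyset}u(Y)EN_v,\qquad
 N_{\kappa v'}=(X_\kappa-Y_\kappa)v'(X).
\]
The matrix \(N_v\) does not depend on \(u\), so the range of
\(\mathcal C_X-\mathcal C_Y\) lies in \(\ran\Theta\). By \eqref{eq:Gw}, so does
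the range of \(\Gamma-\mathcal C_Y\). Hence \((1-P_\Theta)\mathcal C_X=\Gamma'\)
exactly, however large the \(N_v\) are. The lemma follows.
\end{proof}

\subsection{Mixing of the transfer map}

\begin{lemma}[Mixing]\label{lem:mixing}
Assume (A1) and (A3), and put \(\bar\Phi=(\mathrm{id}+\Phi)/2\). There are \(C\)
and \(\theta\in(0,1)\) such that, for each \(s\geq0\) and all large \(n\),
\begin{align}
 \|\Phi^s(A)\|_2&\leq C(s+1)\bigl(\theta^s\|A\|_2+\tr A\bigr)
 &&\text{for all }A\geq0,\label{eq:smooth}\\
 \tr\bigl(\Pi'\bar\Phi^s(\Pi)\bigr)&\geq C^{-1}\tr\Pi\,\tr\Pi'-C\theta^s
 &&\text{for all projections }\Pi,\Pi'.\label{eq:connect}
\end{align}
\end{lemma}

\begin{proof}
Set \(h=h_{s_n}(Y)\) and \(g=h_{s_n}(Y^*)\), where \(s_n\to\infty\) slowly. By
(A1), \eqref{eq:hm}, and Lemma~\ref{lem:fock}, we can arrange that
\[
 b/2\leq h,g\leq C,\qquad \|\Phi(h)-h\|\to0,\qquad\|\Phi_{Y^*}(g)-g\|\to0.
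\]
Define
\[
 K_\kappa=2^{-1/2}h^{1/2}Y_\kappa h^{-1/2},\qquad
 T(B)=\sum_\kappa K_\kappa^*BK_\kappa,\qquad \rho=h^{1/2}gh^{1/2}.
\]
Then \(T(1)=1+o(1)\) and \(\sum_\kappa K_\kappa\rho K_\kappa^*=\rho+o(1)\) in
norm.

For a projection \(\Pi\), the idempotent \(J=h^{-1/2}\Pi h^{1/2}\) has bounded
norm, and \([K_\kappa,\Pi]=2^{-1/2}h^{1/2}[Y_\kappa,J]h^{-1/2}\). By~(A3),
\[
 \sum_\kappa\|[K_\kappa,\Pi]\|_{\HS}^2\geq C^{-1}\rank\Pi
 \qquad\text{if }\rank\Pi\leq n/2.
\]
Given a Hermitian \(B\), apply \eqref{eq:cheeger} in an eigenbasis of \(B\), with
the weights \(a_{ij}=\sum_\kappa(|(K_\kappa)_{ij}|^2+|(K_\kappa)_{ji}|^2)\). This
yields
\begin{equation}\label{eq:poincare}
 \sum_\kappa\|[K_\kappa,B]\|_2^2\geq C^{-1}\|B-\tr B\|_2^2.
\end{equation}

Give the Hermitian matrices the inner product
\(\langle A,B\rangle_\rho=\operatorname{Re}\tr(\rho AB)\). Its norm is uniformly
equivalent to \(\|\cdot\|_2\). Expanding the commutators gives
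\begin{align*}
 \sum_\kappa\tr\bigl(\rho[B,K_\kappa]^*[B,K_\kappa]\bigr)
 &=\tr\rho\bigl(T(B^2)-T(B)B-BT(B)+BT(1)B\bigr)\\
 &=2\langle B,B-T(B)\rangle_\rho+o(1)\|B\|_\rho^2,
\end{align*}
uniformly in \(B\). If \(\tr(\rho B)=0\), then
\(\|B\|_\rho\leq\|B-\tr B\|_\rho\). For such \(B\) and large \(n\),
\eqref{eq:poincare} therefore gives
\(\langle B,T(B)\rangle_\rho\leq(1-\gamma)\|B\|_\rho^2\), with a constant
\(\gamma\in(0,1)\). The Kadison--Schwarz inequality
\(T(B)^2\leq\|T(1)\|T(B^2)\) gives \(\|T(B)\|_\rho\leq(1+o(1))\|B\|_\rho\).
Thus \(\bar T=(\mathrm{id}+T)/2\) satisfies
\[
 \|\bar T(B)\|_\rho^2\leq(1-\gamma/2+o(1))\|B\|_\rho^2
 \qquad\text{if }\tr(\rho B)=0.
\]

Let \(P\) be the orthogonal projection onto the scalars for this inner product.
Both \(\bar TP\) and \(P\bar T\) equal \(P+o(1)\). Hence
\(\bar T^s=P+(\bar T(1-P))^s+o(1)\) for fixed \(s\geq1\). Choose \(\theta\) with
\((1-\gamma/2)^{1/2}<\theta<1\). Since
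\(\bar\Phi^s(A)=h^{1/2}\bar T^s(h^{-1/2}Ah^{-1/2})h^{1/2}\), we obtain
\[
 \Bigl\|\bar\Phi^s(A)-\frac{\tr(gA)}{\tr(gh)}\,h\Bigr\|_2\leq C\theta^s\|A\|_2
\]
for Hermitian \(A\) and large \(n\). This proves \eqref{eq:connect}. It also
proves \eqref{eq:smooth}, because the binomial expansion gives
\(0\leq\Phi^s(A)\leq(2s+1)\bar\Phi^{2s}(A)\) for \(A\geq0\).
\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Proposition~\ref{prop:harnack}]
Put \(A=SS^*\), so that \(\cond(S)^2=\|A\|\,\|A^{-1}\|\).

\smallskip
\noindent\emph{A subsolution inequality.}
Fix \(m\), and let \(Q=(\Gamma')^*\Gamma'\) be as in Lemma~\ref{lem:left}. Since
\(w(X)S=Sw(Z)\),
\[
 S=Q^{-1}(\Gamma')^*\mathcal C_XS=Q^{-1}(\Gamma')^*(1\otimes S)\mathcal C_Z.
\]
As \(\|\mathcal C_Z\|^2=\|h_m(Z)\|\leq B_m\), it follows that
\(A\leq B_mQ^{-1}(\Gamma')^*(1\otimes A)\Gamma'Q^{-1}\). Each \(G_w+R_w\) is a
sum of \(m+2\) terms. Cauchy--Schwarz therefore gives \(A\leq\Psi(A)\), where
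\(\Psi\) is the positive linear map
\[
 \Psi(B)=(m+2)B_m\,Q^{-1}\Bigl[\sum_{s=0}^m
 \Phi^s\bigl(a_s^*\Phi^{m-s}(B)a_s\bigr)
 +2^{-m}\sum_{|w|=m}R_w^*BR_w\Bigr]Q^{-1}.
\]
For large \(n\) and \(s\leq m\), the norms of \(Q^{-1}\), \(a_s\), \(h_s(Y)\),
and \(h_s(Y^*)\) are bounded by an absolute constant, and
\(\|R_w\|^2\leq\theta^m\). In particular, \(\tr\Phi^s(B)\leq C\tr B\) for
\(B\geq0\). Applying \eqref{eq:smooth} twice to each term of the first sum, we
obtain
\begin{equation}\label{eq:Psi}
 \Psi(1)\leq L,\qquad
 \|\Psi(B)\|_2\leq L\bigl(\theta^m\|B\|_2+\tr B\bigr)\quad(B\geq0),
\end{equation}
with \(L=C(m+2)^4B_m\geq1\). Since \(\log L=o(m)\), we may take \(m\) so large
that \(q:=2L\theta^m<1\). Then \(0\leq A\leq\Psi(A)\) and \eqref{eq:Psi} imply
\begin{equation}\label{eq:reverse}
 \|A\|_2\leq2L\tr A.
\end{equation}

\smallskip
\noindent\emph{From the trace to the norm.}
Let \(u(t)=\|(A-t)_+\|_2\). From \(A\leq t+(A-t)_+\) we get
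\(A-Lt\leq\Psi((A-t)_+)\). Weyl's monotonicity principle and \eqref{eq:Psi}
give
\[
 u(Lt)\leq L\bigl(\theta^mu(t)+\tr(A-t)_+\bigr)
 \leq L\bigl(\theta^m+(\tr A/t)^{1/2}\bigr)u(t),
\]
where the last step uses the Cauchy--Schwarz and Markov inequalities. Thus
\(u(Lt)\leq qu(t)\) for \(t\geq t_0:=\theta^{-2m}\tr A\). Take
\(j=\lceil\log n/(2\log(1/q))\rceil\). Then
\[
 \|A\|\leq L^jt_0+\sqrt n\,u(L^jt_0)\leq L^jt_0+\|A\|_2
 \leq C_m\,n^{\delta_m}\tr A,
 \qquad \delta_m=\frac{\log L}{2\log(1/q)}.
\]
As \(m\to\infty\), we have \(\delta_m\to0\). Hence
\(\|A\|\leq n^{o(1)}\tr A\). The same argument applies to \(X^*\), \(Z^*\), and
\((S^*)^{-1}\). It gives \(\|A^{-1}\|\leq n^{o(1)}\tr A^{-1}\) and the analogue
of \eqref{eq:reverse} for \(A^{-1}\).

\smallskip
\noindent\emph{Comparison of the two traces.}
It remains to show that \(\tr A\,\tr A^{-1}\) is bounded. Suppose that it tends
to infinity along a subsequence. Consider the spectral projections
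\[
 \Pi_+=\one\{A\geq\tfrac12\tr A\},\qquad
 \Pi_-=\one\{A^{-1}\geq\tfrac12\tr A^{-1}\}.
\]
By \eqref{eq:reverse} for one fixed \(m\) and the Paley--Zygmund inequality,
their normalized traces are bounded below. For every fixed word \(w\), the norm
of \(w(Z)\) is bounded by \eqref{eq:growth}, so
\[
 \|\Pi_-w(X)\Pi_+\|\leq\|\Pi_-S\|\,\|w(Z)\|\,\|S^{-1}\Pi_+\|
 \leq\frac{2\|w(Z)\|}{(\tr A\,\tr A^{-1})^{1/2}}\longrightarrow0.
\]
The difference \(w(X)-w(Y)\) has rank \(o(n)\), and \(w(Y)\) is bounded. Hence
\(\|\Pi_-w(Y)\Pi_+\|_2\to0\). The quantity \(\tr(\Pi_+\bar\Phi^s(\Pi_-))\) is a
convex combination of the squares of these norms over \(|w|\leq s\). It
therefore tends to zero for every \(s\), which contradicts \eqref{eq:connect}
when \(s\) is large.
\end{proof}

\section{Admissibility under finite variance}\label{sec:verify}

We return to the first two colors of Definition~\ref{def:model}.

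\subsection{Isolating the exceptional block}

\begin{lemma}[Decomposition]\label{lem:decomposition}
There are levels \(K_n\to\infty\) and random coordinate projections \(E_n\) with
the following properties. Let \(Y^\circ_{\kappa,n}\) have entries
\(n^{-1/2}(\zeta-\E\zeta)\), resampled at level \(K_n\). Then, in probability,
\(Y_n^\circ\to c\) strongly, \(\tr E_n\to0\), and
\[
 \|(X_{\kappa,n}-Y_{\kappa,n}^\circ)-E_n(X_{\kappa,n}-Y_{\kappa,n}^\circ)E_n\|\to0,
 \qquad
 \|E_nw(Y_n^\circ)E_n-\tau(w(c))E_n\|\to0
\]
for each \(\kappa\) and each \(*\)-word \(w\).
\end{lemma}

\begin{proof}
First fix \(K\). Centering the three terms of \eqref{eq:resample} gives
\(X=Y^K+T^K-U^K\), where \(T^K\) is independent of \(Y^K\). The unnormalized
entries of \(T^K\) and \(U^K\) have variances at most \(v_K^2\), with
\(v_K\to0\). By Theorem~\ref{thm:xz}, \(\limsup_n\|U^K_\kappa\|\leq2v_K\), and
\(Y^K\) converges strongly to a circular pair \(c^K\). The variances of \(c^K\)
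tend to one as \(K\to\infty\).

Choose integers \(q=q_K\to\infty\) with \(v_Kq^{1/2}\log(16q)\to0\). Apply
Theorem~\ref{thm:rv}, with \(\epsilon=1/(16q)\), to the real and imaginary parts
of both matrices \(T_\kappa^K\). Let \(E\) project onto all the selected row and
column indices, and put \(E=0\) if the selection fails. Then \(E\) is a function
of \(T^K\), and \(\rank E\leq n/(2q)+8\). With probability tending to one,
\[
 \|(X_\kappa-Y_\kappa^K)-E(X_\kappa-Y_\kappa^K)E\|\leq Cv_Kq^{1/2}\log(16q).
\]

Add independent entries to extend \(Y^K\) to an i.i.d.\ pair \(Y'\) of size
\(n'=q\lceil n/q\rceil\), and let \(D\) project onto the added coordinates. For
large \(n\), choose a coordinate projection \(E'\geq E+D\) of rank \(n'/q\) as a
function of \(E\). By independence and permutation invariance, the law of
\begin{equation}\label{eq:block}
 \|E'w(Y')E'-\tau(w(c^K))E'\|
\end{equation}
is unchanged if \(E'\) is replaced by the projection onto the first of \(q\)
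equal blocks. Apply Theorem~\ref{thm:xz}, with coefficients in \(M_q(\C)\), to
the \(2q^2\) blocks of \(Y'\). Matrices with free circular entries of equal
variance form a circular family that is free from \(M_q(\C)\)
\cite[Lecture~14]{ns}. By \eqref{eq:compression}, the quantity \eqref{eq:block}
converges in probability to a number at most \(C_wq^{-1/2}\).

To return to \(Y^K=(1-D)Y'(1-D)\), telescope from the left. Each term of
\(Ew(Y')E-Ew(Y^K)E\) contains a factor \(Ew'(Y')D\), where \(w'\) is a prefix of
\(w\). Since \(ED=0\), the norm of this factor is at most \eqref{eq:block} for
\(w'\). Hence \(\|Ew(Y^K)E-\tau(w(c^K))E\|\leq C'_wq^{-1/2}\) with probability
tending to one.

All these errors vanish as \(K\to\infty\), and only countably many polynomials
need to be tested. A diagonal choice of \(K_n\) completes the proof.
\end{proof}

\subsection{Almost commuting idempotents}

The next estimate is a standard small-ball bound; compare~\cite{rudv}. We give
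the proof because the constants must not depend on \(K_n\).

\begin{lemma}[One projection]\label{lem:smallball}
There are \(a\in(0,1)\) and \(C\) such that, for large \(n\) and every
deterministic projection \(\Pi\) of rank \(1\leq k\leq n/2\),
\[
 \PP\bigl(\|(1-\Pi)Y_{2,n}^\circ\Pi\|_{\HS}\leq a\sqrt k\bigr)\leq Ce^{-akn}.
\]
\end{lemma}

\begin{proof}
The restriction of the law of \(\xi^{(2)}\) to a large fixed disc has the form
\(\pi\nu\), where \(\pi>0\) and \(\nu\) is a probability law of variance
\(v^2>0\). For large \(n\), the law of \(\zeta\) dominates \(\pi\nu\). We may
thus generate the entries by first choosing a set \(I\) of positions,
independently with probability \(\pi\), and sampling from \(\nu\) on \(I\).

The map \(W\mapsto(1-\Pi)W\Pi\) is an orthogonal projection on \(M_n(\C)\) of
rank \(r=k(n-k)\geq kn/2\). Its diagonal entries \(p_{ij}\) lie in \([0,1]\) and
sum to \(r\). By Chernoff's bound, \(\sum_Ip_{ij}\geq\pi r/2\) outside an event
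of probability \(e^{-\pi r/8}\). Condition on such an \(I\) and on the entries
outside it. Then \(f=\sqrt n\|(1-\Pi)Y_{2,n}^\circ\Pi\|_{\HS}\) is a convex
\(1\)-Lipschitz function of independent variables with law \(\nu\), and
\(\E f^2\geq v^2\pi r/2\). Talagrand's inequality shows first that its median is
at least \(v(\pi r/2)^{1/2}-C\), and then gives the stated bound.
\end{proof}

\begin{lemma}[Few small singular values]\label{lem:sylvester}
For each \(\epsilon>0\) there is \(t(\epsilon)\in(0,1/2)\) for which the
following holds with probability tending to one. For all \(r\geq1\) and all
\(\Lambda\in M_r(\C)\) with \(\|\Lambda\|\leq3\), the operator
\[
 \mathcal L_\Lambda(U)=Y_{1,n}^\circ U-U\Lambda
\]
on \(n\times r\) matrices has at most \(\epsilon nr\) singular values in
\([0,t(\epsilon)]\).
\end{lemma}

\begin{proof}
We have \(\mathcal L_\Lambda=Y_{1,n}^\circ\otimes1-1\otimes\Lambda^{\mathsf T}\).
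Its free counterpart \(x=c_1\otimes1-1\otimes\Lambda^{\mathsf T}\) has norm at
most five. By \eqref{eq:fk}, the distribution of \(|x|\) gives mass at most
\(3/\log(1/(2t))\) to \([0,2t]\). Choose \(t\) so that this is less than
\(\epsilon/2\). Each moment of \(\mathcal L_\Lambda^*\mathcal L_\Lambda\) is a
linear combination of a fixed finite list of \(*\)-moments of \(Y_{1,n}^\circ\),
with coefficients bounded uniformly in \(r\) and \(\Lambda\). It therefore
approaches the corresponding moment of \(x^*x\) uniformly. Now approximate, by
a polynomial on \([0,36]\), a continuous function between \(\one_{[0,t^2]}\)
and \(\one_{[0,4t^2]}\).
\end{proof}

\begin{proposition}[Expansion]\label{prop:expansion}
For each \(R\geq1\) there is \(\eta>0\) such that, with probability tending to
one, every idempotent \(J\) with \(\|J\|\leq R\) and rank \(1\leq k\leq n/2\)
satisfies \(\max_\kappa\|[Y_{\kappa,n}^\circ,J]\|_{\HS}>\eta\sqrt k\).
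\end{proposition}

\begin{proof}
Write \(Y_\kappa\) for \(Y^\circ_{\kappa,n}\), and take \(a\) from
Lemma~\ref{lem:smallball}. Fix the constants in the following order:
\[
 \delta=\frac a{72},\quad
 \epsilon=\frac a{8\log(3R/\delta)},\quad
 t_0=t(\epsilon),\quad
 \beta=\frac a{8\log(13/(\delta t_0))},\quad
 \eta=\frac\delta2\min\bigl(t_0,t(\beta\epsilon)\bigr).
\]
Condition on \(Y_1\). We may assume that \(\|Y_1\|\leq3\) and that the conclusion
of Lemma~\ref{lem:sylvester} holds for \(\epsilon\) and \(\beta\epsilon\). Let
\(\mathcal P_k\) be the set of range projections of the rank-\(k\) idempotents
\(J\) with \(\|J\|\leq R\) and \(\|[Y_1,J]\|_{\HS}\leq\eta\sqrt k\). If \(\Pi\)
is the range projection of \(J\), then
\begin{equation}\label{eq:range}
 (1-\Pi)[Y_\kappa,J]\Pi=(1-\Pi)Y_\kappa\Pi.
\end{equation}
We claim that \(\mathcal P_k\) contains a \(6\delta\sqrt k\)-net, in
Hilbert--Schmidt norm, of size at most \(e^{akn/2}\).

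We use two observations. First, let \(\epsilon'\in\{\epsilon,\beta\epsilon\}\),
and fix \(\Lambda\) as in Lemma~\ref{lem:sylvester}. The \(n\times r\) matrices
\(U\) with \(\|U\|_{\HS}\leq R\sqrt k\) and
\(\|\mathcal L_\Lambda U\|_{\HS}\leq\delta t(\epsilon')\sqrt k\) lie within
\(\delta\sqrt k\) of a subspace of complex dimension at most \(\epsilon'nr\).
They can therefore be split into at most \((3R/\delta)^{2\epsilon'nr}\) classes
of diameter at most \(4\delta\sqrt k\). Second, suppose that \(U,U'\) have rank
\(k\) and that their nonzero singular values are at least one. Their range
projections then satisfy
\[
 \|\Pi-\Pi'\|_{\HS}=\sqrt2\,\|(1-\Pi')\Pi\|_{\HS}\leq\sqrt2\,\|U-U'\|_{\HS}.
\]
This applies to isometries and to idempotents.

If \(k>\beta n\), take \(U=J\), \(r=n\), \(\Lambda=Y_1\), and
\(\epsilon'=\beta\epsilon\). This gives at most \(e^{akn/4}\) classes. If
\(k\leq\beta n\), let \(U\) be an \(n\times k\) isometry onto \(\ran J\). The
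operator-norm ball of radius three in \(M_k(\C)\) has a \(\delta t_0/2\)-net of
size at most \((13/(\delta t_0))^{2k^2}\leq e^{akn/4}\). Let \(\Lambda\) be a
point of this net nearest to \(U^*Y_1U\). By \eqref{eq:range},
\(\|\mathcal L_\Lambda U\|_{\HS}\leq\delta t_0\sqrt k\). Each \(\Lambda\) gives
at most \(e^{akn/4}\) classes. In both cases, choosing one range projection from
each class proves the claim.

The nets depend only on \(Y_1\), which is independent of \(Y_2\). By
Lemma~\ref{lem:smallball}, outside an event of probability
\(\sum_{k\geq1}Ce^{-akn/2}=o(1)\), every net point \(\Pi_0\) of rank \(k\) has
\(\|(1-\Pi_0)Y_2\Pi_0\|_{\HS}>a\sqrt k\). If also \(\|Y_2\|\leq3\), then every
\(\Pi\in\mathcal P_k\) satisfies
\[
 \|(1-\Pi)Y_2\Pi\|_{\HS}>(a-36\delta)\sqrt k\geq\eta\sqrt k.
\]
The proposition now follows from \eqref{eq:range}.
\end{proof}

\subsection{Proofs of the main statements}

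\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Put \(Y_n=X_n-E_n(X_n-Y_n^\circ)E_n\) for the first two colors. By
Lemma~\ref{lem:decomposition}, \(\|Y_{\kappa,n}-Y_{\kappa,n}^\circ\|\to0\) in
probability. An idempotent of rank \(k\) and norm at most \(R\) has
\(\|J\|_{\HS}\leq R\sqrt k\), so Proposition~\ref{prop:expansion} holds for
\(Y_n\) with \(\eta/2\). Every subsequence therefore has a further subsequence
along which, almost surely, (A1)--(A3) hold and \eqref{eq:growth} holds
eventually for each \(m\). Along it, Proposition~\ref{prop:harnack} gives
\(\log\cond(S_n)/\log n\to0\) almost surely. This proves convergence in
probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Theorem~\ref{thm:construction} shows that (c) implies (a), and (a) implies (b).
Assume (b), and fix \(\delta>0\) and a color \(\kappa\). By
Theorem~\ref{thm:rigidity}, with probability tending to one,
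\[
 n^{-1/2}\max_{i,j\leq n}|\xi_{ij}^{(\kappa)}|
 \leq\|X_{\kappa,n}\|
 \leq\cond(S_n)\,\|S_n^{-1}X_{\kappa,n}S_n\|\leq n^\delta.
\]
Independence gives \(n^2\PP(|\xi^{(\kappa)}|>n^{1/2+\delta})\to0\). Hence
\(\PP(|\xi^{(\kappa)}|>x)=O(x^{-4/(1+2\delta)})\). Since \(\delta\) is
arbitrary, (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
Condition~(c) fails in the first case and holds in the second, so
Theorem~\ref{thm:main} gives the statements about similarities. In the second
case, \(n^2\PP(|\xi|>t\sqrt n)\to\infty\) for every \(t>0\). The largest entry of
\(X_{\kappa,n}\) therefore diverges in probability.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} shows how much of the fourth-moment hypothesis
in~\cite{xz} is independent of the basis. For one matrix, the eigenvalues leave
enough freedom to dispense with it, at least in probability. For two matrices,
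a change of basis gains subpolynomial factors in the tail but does not lower the
exponent four. By Theorem~\ref{thm:rigidity}, the obstruction is already seen by
the polynomials \(\sum_{|w|=m}w^*w\) and \(\sum_{|w|=m}ww^*\). The second color
enters twice: in the uniform bounds \eqref{eq:hm} and Lemma~\ref{lem:fock}, and
as the independent matrix in Proposition~\ref{prop:expansion}.

The one-color result is proved in probability because that is the mode of
convergence in~\cite{bcg}. Lemma~\ref{lem:one} is deterministic, so it gives an
almost-sure statement whenever the spectral radius converges almost surely to
one. It gives no bound on the condition number.

For \(d\geq2\) and tail exponent \(\alpha\in(2,4)\), our results exclude the
circular limit. They do not decide whether some similarity keeps the tuple
bounded. It would be interesting to find, as a function of \(\alpha\), the least
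exponential growth rate of \(B_m\) in \eqref{eq:growth} that a similarity can
achieve. The spectral gap used here is not sharp, and the present argument does
not identify that rate.

\end{document}
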